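\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{alg}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{How Often Does the Strict Core Exist\\ with Objective Indifferences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a house-swapping market contains identical houses, its strict core may be empty. We ask how likely it is to exist. For any preferences and supplies, we show that the strict core from a random endowment has the same distribution as a variant of random serial dictatorship that can fail, with failure corresponding to an empty core. This extends the equivalence theorem of Knuth and of Abdulkadiro\u{g}lu and S\"onmez. We then study independent, uniformly random preferences over $n$ house types. A single pair of identical houses lowers the probability of existence from $1$ to $(1+o(1))\sqrt{2\pi/n}$, and no market with duplicates does better. We find sharp asymptotics for any fixed collection of duplicated types. For arbitrary supplies and $N$ agents, we show that the probability equals a maximized Poisson likelihood, up to a factor $e^{O(\sqrt N\log N)}$. With two copies of every house it is $(\rho+o(1))^n$, where $\rho\approx0.3238$.
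\end{abstract}

\section{Introduction}

In the house-swapping market of Shapley and Scarf (1974), strict preferences guarantee that there is exactly one strict core allocation (Roth and Postlewaite, 1977). The guarantee is lost once agents can be indifferent, and Quint and Wako (2004) give an algorithm that decides whether a strict core allocation exists. Sandholtz and Tai (2023) single out ``objective'' indifferences, which arise when there are several copies of the same house. Their algorithm repeatedly removes a segment of house types, and the strict core exists exactly when supply equals demand in every segment. Fekete, Skutella and Woeginger (2003) and Cechl\'arov\'a and Fleiner (2010) study the closely related question of competitive equilibrium with identical houses. Sandholtz and Tai (2026) show that Top Trading Cycles (TTC) with fixed tie-breaking finds the strict core of such a market whenever it exists.

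These results do not say whether existence is common or rare. The segments depend on the preferences, and removing one changes the distribution of the preferences that remain. Frieze and Pittel (1995) and Che and Tercieux (2026) deal with this kind of conditioning for TTC with distinct objects, where existence is not at issue. The probability of existence has been studied for stable roommates (Pittel, 1993; Chin and Michelen, 2026), but to our knowledge not for identical houses.

We approach the question through an identity that holds for every preference profile. With distinct houses, Knuth (1996) and Abdulkadiro\u{g}lu and S\"onmez (1998) show that the core from a random endowment is distributed like random serial dictatorship. Pathak and Sethuraman (2011), Carroll (2014) and Bade (2020) extend this to wide classes of mechanisms. Those mechanisms always return an allocation, so the extensions carry no information about an empty core. We give a queueing procedure that reproduces the distribution of the strict core itself, including the probability that it is empty.

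With independent preferences, the queue is a simple sampling process. Suppose preferences over the $n$ house types are uniformly random, and hold the duplicated types fixed as $n$ grows. Then each type with two copies multiplies the probability of existence by about $\sqrt{2\pi/n}$, each type with three copies by about $(\log n)/n$, and each type with more copies by a factor of order $1/n$. We also give an estimate that applies to all supplies at once and allows some types to be more popular than others. For uniform preferences, we characterize the supplies for which this estimate reduces to an explicit product.

\section{Model}

There is a set $H$ of $n$ house types. Type $h$ has \textbf{supply} $k_h\ge1$, and it is \textbf{duplicated} if $k_h\geq2$. We write $k(S)=\sum_{h\in S}k_h$. There is a set $I$ of $N=k(H)$ agents. Agent $i$ ranks the types strictly, and $B_i(R)$ denotes his favorite type in $R\subseteq H$. An \textbf{allocation} is a map $\mu:I\to H$ that takes each value $h$ exactly $k_h$ times. The \textbf{endowment} $E$ is a map of the same kind.

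\begin{defn}
A coalition \textbf{blocks} $\mu$ if its members can redistribute their endowed houses so that none is worse off than under $\mu$ and at least one is better off. The \textbf{strict core} is the set of allocations that no coalition blocks.
\end{defn}

The strict core contains at most one allocation (Sandholtz and Tai, 2023; see also Lemma \ref{lem:peel} below).

\begin{defn}
Preferences are \textbf{uniform} if the agents' rankings are independent and uniformly distributed. They are \textbf{logit} with weights $v_h>0$ if the rankings are independent and identically distributed (i.i.d.) and
\[
\Pr(B_i(R)=h)=v_h/v(R)\quad\text{for all }h\in R\subseteq H,\qquad\text{where }v(R)=\sum_{h'\in R}v_{h'}.
\]
\end{defn}

Uniform preferences are logit with all weights equal to $1$. For i.i.d.\ preferences, we let $p$ be the probability that the strict core is non-empty. By symmetry, $p$ is the same for all endowments with the given supplies.

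\section{Random Sampling}

We collect some standard facts for later use. Logarithms are natural, and $(r)_s=r(r-1)\cdots(r-s+1)$.

Draw uniformly with replacement from $r$ symbols, and let $\tau_r$ be the number of draws before the first repeat. Then $\Pr(\tau_r\ge s)=(r)_s/r^s$ and $\Pr(\tau_r=s)=s\,(r)_s/r^{s+1}$. \textbf{Ramanujan's function} is $Q(r)=\sum_{s=1}^r(r)_s/r^s$. It follows that
\begin{equation}\label{eq:birthday}
\mathbb E[1/\tau_r]=\frac{Q(r)}r,\qquad \sum_{s=1}^r s\,\frac{(r)_s}{r^s}=r.
\end{equation}
Since $\tau_r$ increases stochastically with $r$, the ratio $Q(r)/r$ is non-increasing. We have $(r)_s/r^s\le e^{-s(s-1)/(2r)}$, and $(r)_s/r^s\to e^{-x^2/2}$ when $s/\sqrt r\to x$. Dominated convergence gives, for fixed $j\ge0$,
\begin{equation}\label{eq:moments}
\sum_{s=1}^r s^j\,\frac{(r)_s}{r^s}\sim r^{(j+1)/2}\int_0^\infty x^je^{-x^2/2}\,dx .
\end{equation}
The terms with $s>r^{2/3}$ contribute $o(1)$ to this sum. Taking $j=0$ gives $Q(r)\sim\sqrt{\pi r/2}$.

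The \textbf{zero-truncated Poisson distribution} with parameter $\eta>0$ is
\[
z_\eta(m)=\frac{\eta^m}{m!\,(e^\eta-1)},\qquad m\ge1.
\]
Its generating function is $(e^{\eta x}-1)/(e^\eta-1)$. Its mean $\eta/(1-e^{-\eta})$ increases from $1$ to $\infty$ with $\eta$. For $m\ge2$, let $\rho_m=\max_\eta z_\eta(m)<1$. Differentiation shows that the maximum is attained when the mean is $m$. For instance, $\rho_2\approx0.3238$ and $\rho_3\approx0.2369$.

For a finite or infinite sequence $\theta=(\theta_1,\theta_2,\dots)$ of positive numbers, let
\[
f(m;\theta)=\sum_j e^{-(\theta_1+\dots+\theta_j)}\,\frac{\theta_j^m}{m!},\qquad m\ge1.
\]
This is the probability that the first non-zero term of a sequence of independent Poisson variables with means $\theta_1,\theta_2,\dots$ equals $m$. It can be rewritten as
\begin{equation}\label{eq:mixture}
f(m;\theta)=\sum_j\alpha_j\,z_{\theta_j}(m),\qquad \alpha_j=e^{-(\theta_1+\dots+\theta_{j-1})}(1-e^{-\theta_j}).
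\end{equation}
Here $\sum_j\alpha_j\le1$, with equality if $\sum_j\theta_j=\infty$.

\section{Results}

We first describe the queue. It takes an order of the agents as input and makes no use of endowments. As houses are handed out, a type is \textbf{sold out} if all its copies have been assigned. It is \textbf{open} if some but not all have been.

\begin{alg}\label{alg:queue}
Serial Dictatorship with Delayed Removal

Let $R_1=H$. We call $R_t$ the \textbf{shelf}.
\begin{description}[font=\normalfont]
\item[Step $t=1,\dots,N$.] The $t$-th agent requests his favorite type in $R_t$.
\begin{enumerate}[label=\alph*.]
\item If that type is sold out, stop; the algorithm \textbf{fails}. Otherwise, assign him a copy.
\item If some type is now open, let $R_{t+1}=R_t$.
\item If no type is open, delete the sold-out types from $R_t$ to obtain $R_{t+1}$. This ends a \textbf{round}.
\end{enumerate}
\end{description}
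The algorithm \textbf{succeeds} if all $N$ agents are assigned a house.
\end{alg}

\begin{rem}
A successful run gives the ordinary serial dictatorship allocation. Failure can occur because a sold-out type stays on the shelf while another type is open. Without duplicates, every step is a round and the algorithm always succeeds. In that case, Theorem \ref{thm:equiv} is the theorem of Knuth (1996) and Abdulkadiro\u{g}lu and S\"onmez (1998).
\end{rem}

\begin{thm}\label{thm:equiv}
Fix any supplies.
\begin{enumerate}
\item Fix any preference profile and any allocation $\mu$. The probability that $\mu$ is in the strict core under a uniformly random endowment equals the probability that Algorithm \ref{alg:queue} succeeds with outcome $\mu$ under a uniformly random order.
\item For i.i.d.\ preferences, $p$ is the probability that Algorithm \ref{alg:queue} succeeds under any fixed order.
\end{enumerate}
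\end{thm}

The next theorem shows how little duplication it takes to make existence rare.

\begin{thm}\label{thm:few}
Let preferences be uniform.
\begin{enumerate}
\item If at least one type is duplicated, then
\[
p\le\frac1n\sum_{r=1}^n\frac{Q(r)}r=(1+o(1))\sqrt{\frac{2\pi}n}.
\]
The bound is attained when one type has two copies and every other type has one.
\item If one type has three copies and every other type has one, then $p=\frac1n\left(1+\frac12+\dots+\frac1n\right)$.
\item Fix the duplicated types and their supplies, and let $n\to\infty$ by adding types with one copy. Suppose $d_2$ types have two copies, $d_3$ have three, and $d_4$ have four or more. Then
\[
p\sim\beta\left(\frac{2\pi}n\right)^{d_2/2}\left(\frac{\log n}n\right)^{d_3}\left(\frac1n\right)^{d_4}.
\]
The constant $\beta\in(0,\infty)$ depends only on the supplies of the last $d_4$ types, and $\beta=1$ if $d_4=0$.
\end{enumerate}
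\end{thm}

For general supplies and logit preferences, define
\[
L=\sup_\theta\ \prod_{h\in H}f(k_h;v_h\theta).
\]
The supremum is over finite sequences $\theta$ of any length. By truncation, allowing infinite sequences does not change it. Thus $L$ is the maximized likelihood of the supplies in a model where the types are independent of each other.

\begin{thm}\label{thm:general}
There is an absolute constant $C$ such that, for all supplies with $N\ge2$ and all logit preferences with weights in $\{1,\dots,V\}$,
\[
L\le p\le L\,e^{C\sqrt N\log(NV)}.
\]
\end{thm}

With uniform preferences, $L^{1/n}$ depends only on the share of types having each supply. If these shares are held fixed, Theorem \ref{thm:general} shows that $p^{1/n}$ converges to this number. Our last theorem evaluates it in the leading cases.

\begin{thm}\label{thm:closed}
Suppose the mean supply $\kappa=N/n$ exceeds $1$, and define $\lambda>0$ by $\lambda/(1-e^{-\lambda})=\kappa$.
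\begin{enumerate}
\item For any logit weights, $L\le\prod_{h:\,k_h\ge2}\rho_{k_h}$.
\item For uniform preferences, $L\ge\prod_hz_\lambda(k_h)$. Equality holds if and only if
\begin{equation}\label{eq:criterion}
\frac1n\sum_{h\in H}x^{k_h}\le\frac{e^{\lambda x}-1}{e^\lambda-1}\qquad\text{for all }x>0.
\end{equation}
\item Condition \eqref{eq:criterion} holds if any two supplies differ by at most one. It fails if $\frac1n\sum_h(k_h-\kappa)^2>\kappa(1+\lambda-\kappa)$.
\item Fix $m\ge2$. If preferences are uniform and every type has $m$ copies, then $\rho_m^n\le p\le\rho_m^n\,e^{O(\sqrt n\log n)}$.
\end{enumerate}
\end{thm}

\begin{rem}
Suppose supplies are bounded and a fixed positive share of the types is duplicated. By Theorem \ref{thm:general} and Claim 1 of Theorem \ref{thm:closed}, $p$ is exponentially small in $n$ for all integer logit weights with $\log V=o(\sqrt n)$. So even large differences in popularity do not restore existence.
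\end{rem}

A small market shows how the equivalence works.

\begin{example}
Let $H=\{h_1,h_2\}$, with two copies of $h_1$ and one of $h_2$. Agents 1 and 2 prefer $h_2$, and agent 3 prefers $h_1$.
\begin{enumerate}
\item \textit{Random endowment.} If agent 1 or agent 2 owns $h_2$, he keeps it in the strict core. If agent 3 owns $h_2$, both of the others want to trade with him, and the strict core is empty.
\item \textit{Random order.} If agent 1 or agent 2 is first, he takes $h_2$. This ends a round, and the others take $h_1$. If agent 3 is first, he opens $h_1$. The second agent takes $h_2$, which stays on the shelf. The third agent also requests $h_2$, and the algorithm fails.
\end{enumerate}
Both experiments give each of the same three outcomes probability $1/3$.

Now fix the endowment in which agent 3 owns $h_2$. Of the eight preference profiles, only the one above has an empty strict core. This agrees with Theorem \ref{thm:few}, which gives $p=\frac12(1+\frac34)=\frac78$.
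\end{example}

\subsection{Proof of Theorem \ref{thm:equiv}}

We show that the endowments leading to $\mu$ and the orders leading to $\mu$ obey the same recursion. For endowments, the recursion comes from inclusion--exclusion, in the manner of Cartier and Foata (1969). Its coefficients are signed sums, and the main point is that these sums count the possible first rounds of the queue.

We begin with a form of the segmentation argument of Quint and Wako (2004) and Sandholtz and Tai (2023). An \emph{owner of $S$} is an agent endowed with a type in $S$.

\begin{lem}\label{lem:peel}
Consider a market with a non-empty set of types $R$.
\begin{enumerate}[label=(\alph*)]
\item There is a non-empty $S\subseteq R$ such that every strict core allocation $\mu$ satisfies $\mu(i)=B_i(R)\in S$ for all owners $i$ of $S$.
\item Let $\mu$ be any allocation and $S$ any set with $\mu(i)=B_i(R)\in S$ for all owners $i$ of $S$. Then $\mu$ is in the strict core if and only if its restriction is in the strict core of the market without $S$ and its owners.
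\end{enumerate}
Consequently, the strict core contains at most one allocation.
\end{lem}

\begin{proof}
(a) Draw an arc from $E(i)$ to $B_i(R)$ for each agent $i$. Let $S$ be a strongly connected component that no arc leaves. The arc of any owner $i$ of $S$ lies on a cycle in $S$, possibly a loop. The agents on this cycle can trade so that each gets his favorite type. Hence they block any $\mu$ with $\mu(i)\ne B_i(R)$.

(b) The owners of $S$ receive all the houses with types in $S$, so the restriction is an allocation of the smaller market. A coalition that blocks the restriction also blocks $\mu$. Conversely, suppose a coalition blocks $\mu$. Its owners of $S$ must again receive their favorite types. They do not gain, and they use up all the coalition's houses with types in $S$. The remaining members therefore block the restriction.

The last statement follows from (a) and (b) by induction on $|R|$.
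\end{proof}

\begin{proof}[Proof of Claim 1]
For $R\subseteq H$, let $I_R=\mu^{-1}(R)$ and
\[
T(R)=\{h\in R:\ B_i(R)=h\text{ for all }i\in\mu^{-1}(h)\}.
\]
Give the individual houses distinct labels. A \emph{labeled endowment on $R$} is a bijection from $I_R$ to the houses with types in $R$. There are $k(R)!$ of them. Let $a(R)$ be the number for which the restriction of $\mu$ is in the strict core of the market with agents $I_R$ and types $R$. Let $q(R)$ be the number of orders of $I_R$ for which Algorithm \ref{alg:queue}, run on this market, succeeds with the restriction of $\mu$. Set $a(\emptyset)=q(\emptyset)=1$. Every endowment has the same number of labelings, so it suffices to show $a(H)=q(H)$.

\emph{Orders.} For $S\ne\emptyset$, call an order of $I_S$ \emph{indecomposable} if no non-empty proper initial segment has the form $I_{S'}$. Let $g(S)$ be the number of such orders. The possible first rounds of a run that agrees with $\mu$ are exactly the indecomposable orders of the sets $I_S$ with $\emptyset\neq S\subseteq T(R)$. After such a round, the algorithm starts afresh on $R\setminus S$. So for $R\neq\emptyset$,
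\begin{equation}\label{eq:q}
q(R)=\sum_{\emptyset\ne S\subseteq T(R)}g(S)\,q(R\setminus S).
\end{equation}

\emph{Endowments.} Given a labeled endowment on $R$, join $E(i)$ to $\mu(i)$ by an undirected edge for each $i\in I_R$. A set $S\subseteq R$ is a union of connected components of this graph exactly when its set of owners is $I_S$. In that case, let $t(S)$ be its number of components. For $R\neq\emptyset$, we claim that
\begin{equation}\label{eq:ie}
\mathbf 1[\mu\text{ is in the strict core on }R]=\sum_S(-1)^{t(S)+1}\,\mathbf 1[\mu\text{ is in the strict core on }R\setminus S],
\end{equation}
where $S$ ranges over the non-empty unions of components contained in $T(R)$.

Suppose no component is contained in $T(R)$. Then the sum is empty. The left side is also zero, since otherwise the set in Lemma \ref{lem:peel}(a) would be a union of components contained in $T(R)$. Suppose instead that some component is contained in $T(R)$. By Lemma \ref{lem:peel}(b), every indicator on the right equals the one on the left, and the signs sum to $1$. This proves \eqref{eq:ie}.

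A labeled endowment on $R$ in which $S$ is a union of components is just a pair of labeled endowments, one on $S$ and one on $R\setminus S$. Summing \eqref{eq:ie} over labeled endowments therefore gives
\begin{equation}\label{eq:a}
a(R)=\sum_{\emptyset\ne S\subseteq T(R)}\tilde g(S)\,a(R\setminus S),
\end{equation}
where $\tilde g(S)$ is the sum of $(-1)^{t(S)+1}$ over all labeled endowments on $S$.

\emph{The coefficients agree.} Take commuting variables $x_h$ with $x_h^2=0$, and write $x^S=\prod_{h\in S}x_h$. Let $c(S)$ count the labeled endowments on $S$ whose graph is connected. Put
\[
\mathcal A=\sum_Sk(S)!\,x^S,\qquad \mathcal C=\sum_{S\ne\emptyset}c(S)\,x^S,\qquad \mathcal G=\sum_{S\ne\emptyset}g(S)\,x^S.
\]
The coefficient of $x^S$ in $\mathcal C^t/t!$ counts the labeled endowments on $S$ with $t$ components. Hence $\mathcal A=e^{\mathcal C}$ and $\sum_{S\neq\emptyset}\tilde g(S)x^S=1-e^{-\mathcal C}$.

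But $k(S)!$ also counts the orders of $I_S$. Splitting an order after its shortest non-empty initial segment of the form $I_{S'}$ gives $\mathcal A=1+\mathcal G\mathcal A$. Therefore $\mathcal G=1-\mathcal A^{-1}=1-e^{-\mathcal C}$, so $g=\tilde g$. Now \eqref{eq:q} and \eqref{eq:a} give $a=q$ by induction on $|R|$.
\end{proof}

\begin{proof}[Proof of Claim 2]
Sum Claim 1 over $\mu$, using the uniqueness in Lemma \ref{lem:peel}, and then average over preferences. With i.i.d.\ preferences, the probability of existence does not depend on the endowment, and the probability of success does not depend on the order.
\end{proof}

\subsection{Proof of Theorem \ref{thm:few}}

From now on we work only with the queue. Each agent is consulted once. So with uniform preferences, each request is uniform on the current shelf, given the past. Let $D$ be the set of duplicated types, and let $d=|D|$.

\begin{proof}[Proof of Claim 1]
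Until a duplicated type is requested, each request forms a round and removes one type. Let $Y$ be the size of the shelf at the first request for a duplicated type. Then $Y\ge d$, and for $d\le r\le n$,
\[
\Pr(Y\le r)=\prod_{j=r+1}^n\left(1-\frac dj\right)\le\frac rn .
\]
So $Y$ stochastically dominates the uniform distribution on $\{1,\dots,n\}$, and it has that distribution if $d=1$.

Condition on $Y=r$, and consider the round that this request begins. Its later requests are independent uniform draws from $r$ types. Extend them to an infinite sequence, and let $\tau$ be the number of draws, including the first, before the first repeat. Then $\tau$ is distributed as $\tau_r$.

Call a request in this round \emph{critical} if it repeats a type already requested in the round, at a time when those types have exactly one unassigned copy in total. The round can end only at a critical request, since its last request must take the last copy of the only open type. A critical request either ends the round or causes failure, so there is at most one.

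Let $s$ be the number of distinct types requested in the round before the critical request. Given the past and given that it is critical, the request is uniform on these $s$ types. It therefore ends the round with probability $1/s$. Since it is a repeat, $s\ge\tau$. By \eqref{eq:birthday},
\[
\Pr(\text{the round ends without failure}\mid Y=r)\le\mathbb E[1/\tau_r]=Q(r)/r.
\]
As $Q(r)/r$ is non-increasing, we obtain $p\le\mathbb E[Q(Y)/Y]\le\frac1n\sum_{r=1}^nQ(r)/r$. The asymptotic form follows from $Q(r)/r\sim\sqrt{\pi/(2r)}$.

Suppose there is one duplicated type and it has two copies. Then the first repeat is critical, $s=\tau$, and no later round can fail. So every inequality above is an equality.
\end{proof}

For the other claims we derive a recursion. Write $p_D(n)$ for the value of $p$ when the duplicated types are $D$ and there are $n$ types in all. Let $F_D(n)=(n)_d\,p_D(n)$ for $n\ge d$, and $F_D(n)=0$ for $0\le n<d$. In particular, $F_\emptyset(n)=1$ for all $n\geq 0$.

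With probability $1-d/n$, the first round consists of one request for a type outside $D$. Otherwise, if it does not fail, it sells a non-empty set $A\subseteq D$ and some number $u\ge0$ of types outside $D$. Let $M=k(A)\geq2$. Let $\gamma_A$ be the number of sequences that contain each $h\in A$ exactly $k_h$ times and leave some type open after each non-empty proper initial segment. Note that $\gamma_A=1$ if $|A|=1$.

The possible rounds are obtained from these sequences by inserting $u$ distinct types from outside $D$ into the $M-1$ interior gaps. There are $\gamma_A\,(n-d)_u\binom{u+M-2}{M-2}$ such rounds, and each has probability $n^{-u-M}$. Hence
\[
p_D(n)=\left(1-\frac dn\right)p_D(n-1)+\sum_{\emptyset\ne A\subseteq D}\sum_{u=0}^{n-d}\gamma_A\,(n-d)_u\binom{u+M-2}{M-2}\frac{p_{D\setminus A}(n-|A|-u)}{n^{u+M}},
\]
where the first term is zero if $n=d$. Multiply by $(n)_d$, set $s=u+|A|$, and use $(n)_d(n-d)_u=(n)_s(n-s)_{d-|A|}$. For $n\ge d\geq1$, this gives
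\begin{equation}\label{eq:F}
F_D(n)-F_D(n-1)=\sum_{\emptyset\ne A\subseteq D}\ \sum_{s=|A|}^nW_A(n,s)\,F_{D\setminus A}(n-s),
\end{equation}
where
\[
W_A(n,s)=\gamma_A\binom{s-|A|+M-2}{M-2}\,n^{|A|-M}\,\frac{(n)_s}{n^s}.
\]
In particular, each $F_D$ is non-decreasing. By \eqref{eq:birthday} and \eqref{eq:moments},
\begin{equation}\label{eq:W}
\sum_sW_A(n,s)=
\begin{cases}
Q(n)/n&\text{if $A$ is one type with two copies,}\\
1/n&\text{if $A$ is one type with three copies,}\\
O\big(n^{|A|-(M+1)/2}\big)&\text{for every fixed $A$.}
\end{cases}
\end{equation}

\begin{proof}[Proof of Claim 2]
Here $F_D(n)=np_D(n)$ and $F_D(0)=0$. By \eqref{eq:F} and \eqref{eq:W}, $F_D(n)-F_D(n-1)=1/n$. Summing gives the formula.
\end{proof}

\begin{proof}[Proof of Claim 3]
Let $\Phi_D(n)=(2\pi n)^{d_2/2}(\log n)^{d_3}$. We show by induction on $d$ that $F_D\sim\beta\Phi_D$, with $\beta$ as in the statement. The case $d=0$ is immediate.

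For $\emptyset\neq A\subseteq D$, let $b(A)=\sum_{h\in A}\max\{1,k_h-2\}$. By monotonicity, the induction hypothesis and \eqref{eq:W}, the contribution of $A$ to \eqref{eq:F} is
\[
O\big(n^{|A|-(M+1)/2}\,\Phi_{D\setminus A}(n)\big)=O\big(n^{-(1+b(A))/2}\,\Phi_D(n)\big).
\]
This is $O(n^{-3/2}\Phi_D(n))$ unless $A$ is one type with two or three copies.

Suppose $d_2=d_3=0$. Then the increments of $F_D$ are non-negative and summable, so $F_D$ has a finite limit. The limit is positive, since with positive probability every agent ranks his own type first. We take $\beta$ to be this limit.

Suppose instead that $d_2+d_3\ge1$, and let $A$ be one type with two or three copies. Removing $A$ does not change the types with four or more copies, so the induction hypothesis gives the same $\beta$ for every such $A$. Moreover, $F_{D\setminus A}(n-s)\sim\beta\Phi_{D\setminus A}(n)$ uniformly for $s\le n^{2/3}$, and larger $s$ are negligible by monotonicity and the remark after \eqref{eq:moments}. By \eqref{eq:W}, the contribution of $A$ is asymptotic to $\beta\Phi_D(n)/(2n)$ for two copies and to $\beta\Phi_D(n)/(n\log n)$ for three. Thus
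\[
F_D(n)-F_D(n-1)\sim\beta\left(\frac{d_2}{2n}+\frac{d_3}{n\log n}\right)\Phi_D(n)\sim\beta\big(\Phi_D(n)-\Phi_D(n-1)\big).
\]
Since $\Phi_D(n)$ increases to infinity, summing gives $F_D\sim\beta\Phi_D$. Dividing by $(n)_d\sim n^d$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

For the lower bound, we serve the queue in batches of Poisson size, which makes the types independent. For the upper bound, we group the rounds into few enough phases that a union bound loses little.

\begin{proof}[Proof of the lower bound]
Fix $\theta=(\theta_1,\dots,\theta_K)$ and take an infinite queue of agents with logit preferences. At stage $j=1,\dots,K$, let $U_j$ be the set of types not requested at earlier stages. Draw a Poisson number with mean $\theta_jv(U_j)$. That many agents come forward from the queue, and each requests his favorite type in $U_j$.

Given the past, the numbers of requests for the types $h\in U_j$ are independent Poisson variables with means $v_h\theta_j$. So each type in effect observes its own independent Poisson sequence until the first non-zero term. Let $\mathcal E$ be the event that every type $h$ is requested exactly $k_h$ times. Then $\Pr(\mathcal E)=\prod_hf(k_h;v_h\theta)$.

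On $\mathcal E$, exactly the first $N$ agents come forward. We show that Algorithm \ref{alg:queue}, run on these agents, makes the same requests and succeeds. Suppose the requests agree before stage $j$ and the shelf is then $U_j$. During stage $j$, the shelf differs from $U_j$ only by the removal of sold-out types. The current agent's favorite $h\in U_j$ has so far been requested fewer than $k_h$ times. So it is on the shelf, he requests it, and he receives a copy. At the end of the stage no type is open, so the shelf is $U_{j+1}$. This completes the induction.

By Theorem \ref{thm:equiv}, $p\ge\Pr(\mathcal E)$. Taking the supremum over $\theta$ gives $p\ge L$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\varepsilon=\log(NV)/\sqrt N$, and call $v(R)$ the weight of a shelf $R$. Divide a successful run into consecutive \emph{phases}. A phase that begins with a shelf of weight $r$ consists of all the rounds from then on whose shelves have weight at least $re^{-\varepsilon}$.

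Let $S_1,\dots,S_K$ be the sets of types sold in the successive phases. They partition $H$. Put $N_j=k(S_j)$ and $r_j=v(S_j\cup\dots\cup S_K)$. Since $r_{j+1}<e^{-\varepsilon}r_j$ and $1\le r_j\le NV$, we have $K\le1+\sqrt N$.

At most $\prod_jN_j!/\prod_hk_h!$ request sequences give rise to a given ordered partition. A request for $h$ in phase $j$ has conditional probability at most $e^\varepsilon v_h/r_j$. Therefore
\begin{equation}\label{eq:union}
p\le e^{\varepsilon N}\sum w(S_1,\dots,S_K),\qquad w(S_1,\dots,S_K)=\prod_h\frac{v_h^{k_h}}{k_h!}\prod_j\frac{N_j!}{r_j^{N_j}},
\end{equation}
where the sum is over ordered partitions with at most $1+\sqrt N$ parts.

Fix $K$ and the numbers $N_j$ and $r_j$, and set $\theta_j=N_j/r_j$. Expand the product of sums $\prod_hf(k_h;v_h\theta)$. Each ordered partition with these numbers selects a different term, namely the one in which every $h\in S_j$ takes the $j$-th summand. That term equals
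\[
\prod_h\frac{v_h^{k_h}}{k_h!}\prod_je^{-\theta_jr_j}\theta_j^{N_j}
=w(S_1,\dots,S_K)\prod_j\frac{e^{-N_j}N_j^{N_j}}{N_j!}
\ge\frac{w(S_1,\dots,S_K)}{(e\sqrt N)^K},
\]
where we used $m!\le e\sqrt m\,(m/e)^m$. So these partitions contribute at most $(e\sqrt N)^KL$ to the sum in \eqref{eq:union}.

There are at most $(N^2V)^K$ choices of the integers $N_j$ and $r_j$. Hence
\[
p\le L\,e^{\sqrt N\log(NV)}\sum_{K\le1+\sqrt N}\big(eN^{5/2}V\big)^K\le L\,e^{C\sqrt N\log(NV)}
\]
for an absolute constant $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closed}}

We use the mixture form \eqref{eq:mixture}. The test in Claim 2 is an instance of the gradient criterion for mixture likelihoods of Lindsay (1983). Our mixture weights are tied to the parameters $\theta_j$, so we give a direct argument.

\begin{proof}[Proof of Claim 1]
By \eqref{eq:mixture}, $f(k_h;v_h\theta)$ is at most $1$ for every type, and at most $\rho_{k_h}$ if $k_h\ge2$.
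\end{proof}

\begin{proof}[Proof of Claim 2]
The infinite constant sequence $(\lambda,\lambda,\dots)$ gives $f=z_\lambda$. This proves the inequality. For $\eta>0$, let
\[
\Delta(\eta)=\frac1n\sum_h\frac{z_\eta(k_h)}{z_\lambda(k_h)}=\frac{e^\lambda-1}{e^\eta-1}\cdot\frac1n\sum_h\left(\frac\eta\lambda\right)^{k_h}.
\]
Condition \eqref{eq:criterion} says that $\Delta(\eta)\le1$ for all $\eta$. If it holds, then for any $\theta$ the inequality of arithmetic and geometric means gives
\[
\left(\prod_h\frac{f(k_h;\theta)}{z_\lambda(k_h)}\right)^{1/n}\le\frac1n\sum_h\frac{f(k_h;\theta)}{z_\lambda(k_h)}=\sum_j\alpha_j\Delta(\theta_j)\le1.
\]

Conversely, suppose $\Delta(\eta)>1$. Take the infinite sequence whose terms all equal $\lambda$, except that term $J+1$ equals $\eta$. By \eqref{eq:mixture}, $f=(1-\delta)z_\lambda+\delta z_\eta$, where $\delta=e^{-J\lambda}(1-e^{-\eta})$. As $J\to\infty$ we have $\delta\to0$, and
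\[
\sum_h\log\frac{f(k_h;\theta)}{z_\lambda(k_h)}=n\delta\,(\Delta(\eta)-1)+O(\delta^2).
\]
This is positive for large $J$, so $L>\prod_hz_\lambda(k_h)$.
\end{proof}

\begin{proof}[Proof of Claim 3]
Let $Z$ have distribution $z_\lambda$. Its mean is $\kappa$, its variance is $\kappa(1+\lambda-\kappa)$, and the right side of \eqref{eq:criterion} is $\mathbb E[x^Z]$.

Suppose all supplies lie in $\{m,m+1\}$. Let $\ell$ be the affine function that agrees with $j\mapsto x^j$ at $m$ and $m+1$. By convexity, $x^j\ge\ell(j)$ for every integer $j$. Hence $\mathbb E[x^Z]\ge\ell(\kappa)=\frac1n\sum_hx^{k_h}$.

For any supplies, the two sides of \eqref{eq:criterion} have the same value and the same first derivative at $x=1$. If the variance of the supplies exceeds that of $Z$, the left side has the larger second derivative there. So \eqref{eq:criterion} fails near $x=1$.
\end{proof}

\begin{proof}[Proof of Claim 4]
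Here $\kappa=m$, so $z_\lambda(m)=\rho_m$. Claims 2 and 3 give $L=\rho_m^n$. Now apply Theorem \ref{thm:general} with $V=1$ and $N=mn$.
\end{proof}

\section{Conclusion}

We have asked how often a house-swapping market with objective indifferences has a strict core allocation. For any preferences, the strict core from a random endowment is distributed like a random queue in which sold-out types are withdrawn only when no type is partly sold. With uniform preferences, one pair of identical houses is enough to make existence rare in a large market, and a fixed number $m\geq2$ of copies of every house makes it exponentially rare.

Theorem \ref{thm:few} gives sharp asymptotics when the duplicated types are fixed. For uniform preferences, Theorem \ref{thm:general} determines $\log p$ to first order whenever $|\log L|$ is much larger than $\sqrt N\log N$. We have not determined the asymptotics between these ranges, for example when about $\sqrt n$ types have two copies.

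\section*{References}
\begin{description}[font=\normalfont,leftmargin=1.5em,itemsep=0pt]
\item Abdulkadiro\u{g}lu, A., \& S\"onmez, T. (1998). Random serial dictatorship and the core from random endowments in house allocation problems. \emph{Econometrica}, 66(3).
\item Bade, S. (2020). Random serial dictatorship: The one and only. \emph{Mathematics of Operations Research}, 45(1).
\item Carroll, G. (2014). A general equivalence theorem for allocation of indivisible objects. \emph{Journal of Mathematical Economics}, 51.
\item Cartier, P., \& Foata, D. (1969). \emph{Probl\`emes combinatoires de commutation et r\'earrangements}. Lecture Notes in Mathematics 85. Springer.
\item Cechl\'arov\'a, K., \& Fleiner, T. (2010). Housing markets through graphs. \emph{Algorithmica}, 58(1).
\item Che, Y.-K., \& Tercieux, O. (2026). Top trading cycles in large markets: The asymptotic irrelevance of priorities. arXiv:2607.10819.
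\item Chin, B., \& Michelen, M. (2026). The random stable roommates problem typically has no solution. arXiv:2601.07612.
\item Fekete, S. P., Skutella, M., \& Woeginger, G. J. (2003). The complexity of economic equilibria for house allocation markets. \emph{Information Processing Letters}, 88(5).
\item Frieze, A., \& Pittel, B. (1995). Probabilistic analysis of an algorithm in the theory of markets in indivisible goods. \emph{Annals of Applied Probability}, 5(3).
\item Knuth, D. E. (1996). An exact analysis of stable allocation. \emph{Journal of Algorithms}, 20(2).
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. \emph{Annals of Statistics}, 11(1).
\item Pathak, P. A., \& Sethuraman, J. (2011). Lotteries in student assignment: An equivalence result. \emph{Theoretical Economics}, 6(1).
\item Pittel, B. (1993). The ``stable roommates'' problem with random preferences. \emph{Annals of Probability}, 21(3).
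\item Quint, T., \& Wako, J. (2004). On houseswapping, the strict core, segmentation, and linear programming. \emph{Mathematics of Operations Research}, 29(4).
\item Roth, A. E., \& Postlewaite, A. (1977). Weak versus strong domination in a market with indivisible goods. \emph{Journal of Mathematical Economics}, 4(2).
\item Sandholtz, W., \& Tai, A. (2023). House-swapping with objective indifferences. arXiv:2306.09529.
\item Sandholtz, W., \& Tai, A. (2026). Shapley--Scarf markets with objective indifferences. arXiv:2503.18144.
\item Shapley, L., \& Scarf, H. (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1(1).
\end{description}

\end{document}
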